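# A SHORT PROOF OF THE CONVERGENCE RATE OF THE FINITE-DIFFERENCE NURMINSKII METHOD FOR STRONGLY QUASICONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

This note concerns a two-point random search method, with returns to the starting point, for minimizing a locally Lipschitz strongly quasiconvex function on $\mathbb R^n$.

We give an elementary proof of the estimate $\mathbb E\|x^k-x^*\|^2=O(1/\sqrt k)$ of Khachatryan and Hovhannisyan for directions uniform on the sphere, difference parameter $1/\sqrt k$ and steps $\theta/k$. Here $\theta>1/(4\mu)$, and $\mu$ is the modulus of strong quasiconvexity. The proof uses one reflection and one Lyapunov function.

The argument also covers Gaussian directions if $|f(x)|\le be^{a\|x\|^2}$. An example shows that the Gaussian version is false without a growth restriction.

**MSC2020:** 65K05, 90C26, 90C56.

**Keywords:** strongly quasiconvex function, finite-difference scheme, Nurminskii method, convergence rate.

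**Introduction.** When the objective is only locally Lipschitz, a derivative-free method must be kept inside a bounded region. The Nurminskii method does this by returning to the starting point whenever the function value becomes too large. R.A. Khachatryan and Z.B. Hovhannisyan [1, Theorem 2] gave the mean-square rate $O(1/\sqrt k)$ for its finite-difference version on strongly quasiconvex functions.

Their proof, the only one known to us, has two parts. The first estimates the mean step using a smoothed objective, the theorems of Stokes and Rademacher, a measurable selection and an inequality for Clarke subgradients. The second uses the Lipschitz continuity of the smoothed gradient and the Robbins–Siegmund lemma to show that the returns eventually stop.

The proof below needs none of these tools. Pairing each direction with its mirror image shows, directly from the definition of strong quasiconvexity, that a step contracts the mean squared distance to a level set, up to a small error. We apply this to two level sets, the minimizer itself and the level set of the starting point. A weighted sum of the two squared distances also contracts at a return, so one recursion covers both kinds of iteration.

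This also settles a point left open in [1]. There, expectations are taken from the last return onward, although the time of that return is random and depends on future directions. Our recursion starts at a deterministic index.

**Finite-difference Approximation and Strong Quasiconvexity.** Stochastic finite-difference methods for Lipschitz functions go back to A.M. Gupal [2]. Rates for random two-point schemes were obtained by Yu. Nesterov and V. Spokoiny [3]. For strongly quasiconvex problems, projected subgradient methods are studied in [4, 5], and [4] also treats a projected finite-difference method by smoothing.

Several ingredients of our proof have precedents. Lemma 1 is a finite-difference counterpart of Vial's inequality for Clarke subgradients (see [5, Theorem 3.2]). Reflection of a random direction is used in [6] to compute the mean of a comparison-based gradient estimator. The principle that quasiconvex descent approaches all lower level sets at once underlies the theory of self-contracted curves [7]. The closing induction is the standard one for recursions of Chung's type [8]. No result of these papers is assumed.

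We use the following notation:

- $B_r(x)$ is the closed Euclidean ball with center $x$ and radius $r$, and $S^{n-1}$ is the unit sphere.
- $d_T(x)$ is the distance from $x$ to the set $T$.
- A *level set* of $f$ is a set of the form $\{x: f(x)\le \ell\}$.

The problem is to minimize $f$ over $\mathbb R^n$. The gradient is replaced by the vector
$$
g(x,\alpha,u)=n\,\frac{f(x+\alpha u)-f(x-\alpha u)}{2\alpha}\,u. \tag{1}
$$

**Definition.** *A function $f$ is strongly quasiconvex on $\mathbb R^n$ with modulus $\mu>0$ if, for all $x,y\in\mathbb R^n$ and $\lambda\in[0,1]$,*
$$
f((1-\lambda)x+\lambda y)\le\max\{f(x),f(y)\}-\mu\lambda(1-\lambda)\|x-y\|^2. \tag{2}
$$

Let $f$ be locally Lipschitz and satisfy (2). Fix $x^0\in\mathbb R^n$ and $c>0$, and put
$$
M=\{x:f(x)\le f(x^0)+c\},\qquad M_0=\{x:f(x)\le f(x^0)\}.
$$

It is known that $M$ is compact and that $f$ has a unique minimizer $x^*$ [9]. Here is the short reason. If $x\in M$ and $s=\|x-x^0\|\ge1$, then (2) for the pair $x^0,x$ with $\lambda=1/s$ gives
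$$
\min_{B_1(x^0)}f\le f(x^0)+c-\mu(s-1).
$$
So the closed set $M$ is bounded, and a minimizer exists. It is unique by (2) with $\lambda=1/2$.

Throughout, $D$ is the diameter of $M$, and $L>0$ is a Lipschitz constant of $f$ on the compact set $M+B_{D+1}(0)$.

**The Nurminskii Method with Spherical Directions: Convergence Rate.** The method considered in [1] is
$$
x^{k+1}=\begin{cases}x^k-\rho_k\,g(x^k,\alpha_k,u_k), & x^k\in M,\\ x^0, & x^k\notin M,\end{cases} \tag{3}
$$
where the random directions $u_k$ are independent. We number the iterations by $k\ge1$ and set $x^1=x^0$.

**Theorem 1.** *Assume that:*

1) *$f$ is locally Lipschitz and strongly quasiconvex on $\mathbb R^n$ with modulus $\mu$;*
2) *$\rho_k=\theta/k$ with $\theta>1/(4\mu)$, and $\alpha_k=1/\sqrt k$;*
3) *each $u_k$ is uniformly distributed on $S^{n-1}$.*

*Then the sequence (3) satisfies*
$$
\mathbb E\|x^k-x^*\|^2=O\!\left(\frac1{\sqrt k}\right).
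$$

Assumption 2) includes the step $\rho_k=1/(\mu k)$, which gives the recursion used in [1]. This remains so if the modulus is normalized with $\mu/2$ in (2).

The proof rests on two lemmas, one for each line of (3).

**Lemma 1.** *Let $T\subset M$ be a nonempty level set, let $x\in M$, and let $y$ be a point of $T$ nearest to $x$. Let $\alpha>0$ and $g=g(x,\alpha,u)$, with $u$ uniform on $S^{n-1}$. Then*
$$
\mathbb E\langle g,x-y\rangle\ge\mu\|x-y\|^2-\alpha\big(4\mu D+L+2\,\mathbb E\|g\|\big). \tag{4}
$$

*Proof.* Put $d=\|x-y\|\le D$. If $d\le2\alpha$, then $\langle g,x-y\rangle\ge-2\alpha\|g\|$ and $\mu d^2\le 2\mu D\alpha$, so (4) holds.

Let $d>2\alpha$. Define
$$
e=\frac{x-y}{d},\qquad t=\langle u,e\rangle,\qquad u'=u-2te,
$$
so that $u'$ is the mirror image of $u$ in the hyperplane $e^\perp$. The map $u\mapsto-u'$ is orthogonal and leaves $t$ unchanged. Hence $\mathbb E[t f(x-\alpha u)]=\mathbb E[t f(x+\alpha u')]$, and
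$$
\mathbb E\langle g,x-y\rangle=\frac{nd}{2\alpha}\,\mathbb E\Big[t\big(f(x+\alpha u)-f(x+\alpha u')\big)\Big]. \tag{5}
$$

Suppose that $t>0$. Put $z=x+\alpha u$ and $\lambda=2\alpha t/d\in(0,1)$. Then
$$
x+\alpha u'=z-\lambda(x-y)=\big[(1-\lambda)z+\lambda y\big]+\lambda\alpha u .
$$
Since $\alpha<d$, the point $z$ lies outside the level set $T$, so $f(y)<f(z)$. By (2) and the Lipschitz condition on $B_D(x)$,
$$
f(x+\alpha u')\le f(z)-\mu\lambda(1-\lambda)\|z-y\|^2+L\lambda\alpha .
$$
Moreover,
$$
(1-\lambda)\|z-y\|^2\ge\Big(1-\frac{2\alpha}d\Big)(d-\alpha)^2\ge(d-2\alpha)^2\ge d^2-4D\alpha.
$$
Therefore
$$
t\big(f(x+\alpha u)-f(x+\alpha u')\big)\ge\frac{2\alpha t^2}{d}\big(\mu d^2-\alpha(4\mu D+L)\big). \tag{6}
$$
Exchanging $u$ and $u'$ reverses the sign of $t$ and changes neither side of (6). For $t=0$ both sides vanish. Thus (6) holds for every $u$. Substituting it into (5) and using $\mathbb E t^2=1/n$ gives (4). $\square$

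**Lemma 2.** *There is $K\ge0$ such that the function*
$$
V(x)=\|x-x^*\|^2+K\,d_{M_0}(x)^2
$$
*satisfies $V(x^0)\le\frac12V(x)$ for all $x\notin M$.*

*Proof.* Let $\delta=\min\{1,c/L\}$. If $d_{M_0}(x)\le\delta$, then $f(x)\le f(x^0)+L\delta$, so $x\in M$. Hence $V\ge K\delta^2$ outside $M$. Since $V(x^0)=\|x^0-x^*\|^2$, it suffices to take $K=2\|x^0-x^*\|^2/\delta^2$. $\square$

*Proof of Theorem 1.* Put $\gamma=2\mu\theta>1/2$. Let $T,x,y$ be as in Lemma 1, and let $g=g(x,\alpha_k,u_k)$. We have
$$
d_T(x-\rho_kg)^2\le\|x-y\|^2-2\rho_k\langle g,x-y\rangle+\rho_k^2\|g\|^2 .
$$
Since $\|g\|\le nL$, Lemma 1 gives
$$
\mathbb E\,d_T(x-\rho_kg)^2\le\Big(1-\frac\gamma k\Big)d_T(x)^2+\frac{C}{k^{3/2}},\qquad x\in M, \tag{7}
$$
with $C=2\theta(4\mu D+L+2nL)+(\theta nL)^2$.

Fix an integer $k_0\ge2\gamma$ and put $R=(1+K)C$. Then
$$
\mathbb E\big[V(x^{k+1})\mid x^1,\dots,x^k\big]\le\Big(1-\frac\gamma k\Big)V(x^k)+\frac R{k^{3/2}},\qquad k\ge k_0. \tag{8}
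$$
For $x^k\in M$, this follows from (7) with $T=\{x^*\}$ and $T=M_0$, because $u_k$ is independent of $x^1,\dots,x^k$. For $x^k\notin M$, it follows from Lemma 2, because $1-\gamma/k\ge1/2$.

The iterates lie in $M+B_{\theta nL}(0)$, so the numbers $v_k=\mathbb EV(x^k)$ are finite. Let
$$
A=\max\Big\{\sqrt{k_0}\,v_{k_0},\ \frac{R}{\gamma-1/2}\Big\}.
$$
The bound $v_k\le A/\sqrt k$ holds for $k=k_0$. If it holds for some $k\ge k_0$, then (8) and the convexity of $s\mapsto s^{-1/2}$ give
$$
v_{k+1}\le\frac A{\sqrt k}-\frac{\gamma A-R}{k^{3/2}}\le A\Big(\frac1{\sqrt k}-\frac1{2k^{3/2}}\Big)\le\frac A{\sqrt{k+1}} .
$$
Hence $\mathbb E\|x^k-x^*\|^2\le v_k\le A/\sqrt k$ for all $k\ge k_0$. $\square$

**Remark.** The finiteness of the number of returns [1, Lemma 2] was not used, and it now follows as a consequence. By (8), the sequence $V(x^k)+R\sum_{j\ge k}j^{-3/2}$, $k\ge k_0$, is a nonnegative supermartingale whose mean tends to zero. It therefore tends to zero almost surely. So $x^k$ converges almost surely to $x^*$, which is an interior point of $M$.

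**The Nurminskii Method with Gaussian Directions: Convergence Rate.** The description of the estimator in [1] also allows $u_k\sim N(0,I_n)$, although the proof there uses the spherical distribution. A Gaussian direction samples $f$ arbitrarily far from $M$. In this case assumptions 1) and 2) alone do not imply the estimate.

**Example.** Let $n=1$, $u_k\sim N(0,1)$ and
$$
f(x)=x^2+\exp\big(\max\{x,0\}^3\big).
$$
The second term is convex, so $f$ is locally Lipschitz and satisfies (2) with $\mu=1$. Its minimizer is $x^*=0$.

For fixed $x$ and $\alpha>0$, we have $g(x,\alpha,u)\ge\exp(\alpha^3u^3/2)$ for all large $u$. Thus $g$ has infinite second moment, and $\mathbb E|x^{k+1}|^2=\infty$ whenever $\mathbb P(x^k\in M)>0$. At least one of any two consecutive iterates lies in $M$, so this happens for infinitely many $k$.

A restriction on the growth of $f$ is therefore needed. The following one suffices.

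**Theorem 2.** *Let assumptions 1) and 2) of Theorem 1 hold, and let $|f(x)|\le be^{a\|x\|^2}$ on $\mathbb R^n$ for some $a,b>0$. Let each $u_k$ be either uniform on $S^{n-1}$ or standard Gaussian. Then the sequence (3) satisfies $\mathbb E\|x^k-x^*\|^2=O(1/\sqrt k)$.*

*Proof.* We verify (7) for a Gaussian $u_k$ with $k\ge16a$. Write $u_k=rw$, where $r=\|u_k\|$ and $w$ is uniform on $S^{n-1}$ and independent of $r$. Let $T,x,y$ be as in Lemma 1, and let $g=g(x,\alpha_k,u_k)$.

If $\alpha_kr\le1$, then $\|g\|\le nLr^2$. Otherwise $1/\alpha_k<r$, and the growth condition gives $\|g\|\le nb\,r^2\exp(2a\|x\|^2+2ar^2/k)$. In both cases
$$
\|g\|\le Hr^2e^{r^2/8}, \tag{9}
$$
where $H$ does not depend on $x\in M$ or on $k$. The right side of (9) has a finite second moment.

By (1), $g=r^2g(x,\alpha_kr,w)$. Apply Lemma 1 conditionally on $r$, with $\alpha=\alpha_kr$, and then average. Since $\mathbb Er^2=n\ge1$,
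$$
\mathbb E\langle g,x-y\rangle\ge\mu\|x-y\|^2-\alpha_k\,\mathbb E\big[(4\mu D+L)r^3+2r\|g\|\big].
$$
By (9), the last expectation and $\mathbb E\|g\|^2$ are bounded uniformly in $x$ and $k$. So (7) holds for both kinds of direction and all $k\ge16a$, with a larger $C$.

For such $k$, the iterate $x^{k+1}$ is either $x^0$ or a point of $M$ plus a square-integrable step. Hence $v_{k+1}<\infty$. The rest of the proof of Theorem 1 applies with any integer $k_0\ge\max\{2\gamma,16a+1\}$. $\square$

**Conclusion.** For spherical directions, the rate $O(1/\sqrt k)$ of [1] follows from a reflection inequality applied to two level sets, without smoothing, subdifferential calculus or martingale convergence. It holds for every locally Lipschitz strongly quasiconvex function with $\alpha_k=1/\sqrt k$ and $\rho_k=\theta/k$, $\theta>1/(4\mu)$. For Gaussian directions, it holds under the additional bound $|f(x)|\le be^{a\|x\|^2}$ and can fail without it.
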